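# Sherali-Adams and combinatorial principles with unique witnesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The binary encoding of a first-order principle, like its unary encoding with equalities, gives each existential quantifier exactly one witness. We ask how far this can lower Sherali-Adams (SA) rank, which in the ordinary unary encoding is $n^{\Omega(1)}$ for every satisfiable principle with no finite models. For principles without the identity symbol, the answer depends on the Skolem functions. With equalities, the least possible rank is $\Theta(\sqrt n)$ for one unary function, $\Theta(\log n)$ for several unary functions, and $\Theta(\log n/\log\log n)$ in general. In binary, the last two bounds become $\Theta(\log^2 n)$ and $\Theta(\log^2 n/\log\log n)$. We also prove that the Least Number Principle has rank $\Theta(\sqrt n)$ with equalities and $\Theta(\sqrt{n\log n})$ in binary. This corrects the published upper bounds of $2$ and $2\log n$.

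**Keywords:** Propositional Proof Complexity, Lift-and-Project Methods, Complexity gap

## 1 Introduction

The Sherali-Adams system [13] refutes a CNF formula by lifting its linear relaxation until no feasible point remains. The number of lifts needed is the *rank* of the formula.

A rich supply of contradictions comes from first-order sentences without finite models: following Riis [12], one asserts that such a sentence has a model of size $n$. In the usual *unary encoding*, an existential quantifier becomes a constraint $S_1+\dots+S_n\ge1$. Here Dantchev and Martin [5] proved a gap theorem. The SA rank is constant if the sentence has no model at all, and it is $n^{\Omega(1)}$ if the sentence has an infinite model.

Dantchev, Ghani and Martin [4] studied SA under two encodings in which the witness is unique. The *encoding with equalities* demands $S_1+\dots+S_n=1$, and the *binary encoding* spells out the witness in $\log n$ bits. Their main example was the Least Number Principle (LNP), whose negation describes a partial order with no minimal element. Its unary encoding has rank $n-2$ [6]. According to [4] and its journal version [2], the rank falls to $2$ with equalities and to at most $2\log n$ in binary.

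In this paper we ask the general question. *How far can unique witnesses lower the rank of a principle that has an infinite model?* The result just quoted would leave nothing of the gap theorem. However, that result is incorrect. We prove that the LNP has rank $\Theta(\sqrt n)$ with equalities and $\Theta(\sqrt{n\log n})$ in binary, and we locate the faulty step at the end of Section 3.

We then show that a gap survives for all principles that, like the LNP, are written without the identity symbol. Its width is governed by the Skolem functions, as shown in Table 1. With equalities, the LNP is as easy as any principle with one unary Skolem function can be. A second function permits an exponential drop, and a binary function saves a further factor of $\log\log n$.

| Skolem functions, besides constants | with equalities | binary | proved in |
|---|---|---|---|
| one, unary | $\Theta(\sqrt n)$ | $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$ | Theorems 6, 8, 13 |
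| several, all unary | $\Theta(\log n)$ | $\Theta(\log^2n)$ | Theorems 13, 15 |
| arbitrary | $\Theta(\log n/\log\log n)$ | $\Theta(\log^2n/\log\log n)$ | Theorems 13, 15 |

**Table 1.** The least SA rank of an identity-free principle with an infinite model and no finite model. Each lower bound holds for every principle in its row.

### 1.1 Related Work

The closest work is the gap theorem of [5], from which we take the idea of weighting finite pieces of an infinite model so that witnesses are likely to be present. That suffices for an inequality. To satisfy equalities exactly, we combine it with a formal count of embeddings in which some sets have negative size. Such counting is in the spirit of Krajíček's use of Euler characteristics [10].

The LNP with a witness function is known in bounded arithmetic as the Herbrandized ordering principle [1]. The linear SA lower bounds of [6] and of Fleming, Gál, Imrek and Marciot [7] concern the principle without unique witnesses. By Theorem 6 they cannot extend to our setting. Potechin's bounds of $n^{1/2\pm o(1)}$ for Sum-of-Squares degree [11] also concern the principle without unique witnesses.

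Fleming et al. [8] reduce the Dense Linear Ordering problem to Lossy Code. Together with the characterisation of PPADS in [9], this already yields an ordering principle of polylogarithmic SA degree. Section 6 uses their idea of producing exponentially many provably distinct elements. Our examples are chosen to meet the lower bounds.

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$ and $(y)_k=y(y-1)\cdots(y-k+1)$. Logarithms are to base $2$, and $n$ is a power of $2$ in the binary encoding. We write $\mathbb E[\xi;\mathcal E]$ for the expectation of $\xi$ times the indicator of the event $\mathcal E$.

A *principle* is a finite conjunction of prenex sentences in a relational vocabulary without the identity symbol. We Skolemise each conjunct and put the result in clausal form. Skolem constants count as functions of arity $0$. Implied constants in our bounds may depend on the principle.

Both encodings have a variable for each relational atom over $[n]$. A *pointer* is a pair $(f,\bar u)$, where $f$ is a Skolem function and $\bar u$ is a tuple of arguments from $[n]$.

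- *With equalities*, a pointer has $n$ variables, written $[f(\bar u)=y]$ for $y\in[n]$, and these sum to $1$.
- *In binary*, a pointer has $\log n$ variables, and $[f(\bar u)=y]$ is the conjunction of literals that spells $y$.

Let $\lambda$ be the number of literals in $[f(\bar u)=y]$, so $\lambda$ is $1$ or $\log n$. Take a first-order clause and assign elements of $[n]$ to its variables and Skolem terms. The encoding contains the clause stating that the corresponding conjunctions $[f(\bar u)=y]$ together imply this instance.

The LNP has one Skolem function $s$. Reading $P_{i,j}$ as "$i$ is below $j$", its clauses are
$$\overline P_{i,i},\qquad \overline P_{i,j}\vee\overline P_{j,k}\vee P_{i,k},\qquad [s(j)=i]\to P_{i,j}.$$
These are the encodings of [4], up to reversing the order in the binary case.

A *valuation of rank $r$* assigns a real $v(T)\ge0$ to each conjunction $T$ of at most $r+1$ literals, with $v(\emptyset)=1$. For each $T$ of at most $r$ literals, each literal $l$ and each clause $l_1\vee\dots\vee l_t$, it satisfies
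$$v(Tl)+v(T\bar l)=v(T),\qquad v(Tl_1)+\dots+v(Tl_t)\ge v(T).$$
With equalities it also satisfies $\sum_yv(T[f(\bar u)=y])=v(T)$. The *SA rank* is the least $r$ for which no valuation of rank $r$ exists. In either encoding we may *branch* on a variable or a pointer, writing $v(T)$ as the sum over the outcomes, provided these have at most $r+1$ literals.

Say that $T$ *forces* $l$ if $v(Tl)=v(T)$. The following is immediate from the definition of a valuation.

**Fact 1.** *Let $v$ have rank $r$ and let $T$ have at most $r$ literals. The literals forced by $T$ include its own and are closed under unit propagation. If they falsify a clause, then $v(T)=0$.*

For lower bounds, a *frame* is a pair $(V,Q)$, where $V\subseteq[n]$, $Q$ is a set of pointers with arguments in $V$, and $|V|+|Q|\le n$. An assignment to the frame gives truth values to the relational atoms over $V$ and values in $[n]$ to the pointers in $Q$. The frame *covers* a conjunction or clause if such assignments set all its variables.

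A *signed model* gives each frame a signed measure of total mass $1$ on those assignments that satisfy all covered clauses. These measures must agree under restriction to smaller frames. We then let $v(T)$ be the measure of $T$ in any covering frame.

**Lemma 2.** *Let every clause have at most $t\ge1$ literals. If a signed model has $v(T)\ge0$ for all conjunctions of at most $D$ literals, then the SA rank exceeds $D-t$.*

*Proof.* The required equalities hold by additivity. For a clause and a conjunction $T$ of at most $D-t$ literals,
$$\sum_iv(Tl_i)-v(T)=\sum_\beta(t_\beta-1)\,v(T\beta),$$
where $\beta$ ranges over assignments to the variables of the clause and $t_\beta$ counts its true literals. If $t_\beta=0$ then $v(T\beta)=0$. The other summands are nonnegative. ∎

## 3 The Least Number Principle with equalities

We begin with the upper bound. A suitably chosen minimal element of a random $b$-set has, on average, fewer than $n/b$ elements below it. Following $a$ pointers from it exhibits $a$ such elements.

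**Lemma 3.** *If $b<n\le ab$, then the LNP has SA rank at most $\max(2b,\,b+a\lambda)$.*

*Proof.* Suppose $v$ is a valuation of this rank $r$. If $T$ has at most $r$ literals and $v(T)>0$, then by Fact 1 the atoms $P_{i,j}$ forced by $T$ form a strict partial order. This order agrees with the $P$-literals of $T$, and it puts $i$ below $j$ whenever $T$ contains $[s(j)=i]$.

To *scan* a set $I\subseteq[n]$, go through it in numerical order. The first element is the initial champion, and a later element takes over if it is below the current champion. This is a decision tree of depth $|I|-1$. In any strict partial order it has two properties.

(a) *The final champion is minimal in $I$.* Earlier champions are above it. Any other element below it would have been below the champion of its time, and would have taken over.

(b) *If $y\notin I$ is below the champion $z$ of $I$, then $y$ is the champion of $I\cup\{y\}$.* If $y$ never took over, the scan would end at $z$, contrary to (a). If $y$ were later replaced, its replacement would be an element of $I$ below $z$, again contrary to (a).

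For $|I|=b$ and $y\notin I$, put $q(I,y)=\sum_Tv(TP_{y,z(T)})$. Here $T$ ranges over the leaves of the scan of $I$, and $z(T)$ is the champion at $T$.

Extend a leaf $T$ to $T'$ by branching on $a$ successive pointers, starting from $z(T)$. If $v(T')>0$, then the $a$ elements reached are distinct and are forced to be below $z(T)$. By (a) they lie outside $I$. Hence $\sum_{y\notin I}v(T'P_{y,z(T)})\ge a\,v(T')$. Summing over all $T'$ gives
$$\sum_{y\notin I}q(I,y)\ge a.$$

Now let $|I'|=b+1$ and $y\in I'$. In each summand of $q(I'\setminus\{y\},y)$, branch on the scan of $I'$, reaching at most $2b$ literals. By (b), only leaves with champion $y$ contribute. So $q(I'\setminus\{y\},y)$ is at most the total value of those leaves, and
$$\sum_{y\in I'}q(I'\setminus\{y\},y)\le1.$$
Summing the two inequalities over all sets gives $a\binom nb\le\binom n{b+1}$. Thus $a(b+1)\le n-b$, a contradiction. ∎

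For the lower bound, we pretend that the order is linear and that $s(j)$ is the immediate predecessor of $j$. A *pattern* is a linearly ordered subset of $[n]$, cut into nonempty consecutive *blocks*. Each element that is not first in its block points to its predecessor. The other pointers are unspecified. Identifying the pointer $(s,j)$ with $j$, the pattern *belongs to* the frame $(V,Q)$ if its specified pointers are exactly $Q$ and its elements are exactly $V\cup s(Q)$.

Let the blocks of a pattern $\pi$ have sizes $a_1+1,\dots,a_b+1$ from the bottom up. Put $a=\sum a_i$ and $k=a+b$. Define polynomials by $F_0=1$ and, for $i\ge1$,
$$F_i(0)=0,\qquad F_i(m+1)-F_i(m)=F_{i-1}(m-a_i).$$
The *weight* of $\pi$ is $w(\pi)=F_b(n)/(n)_k$.

**Lemma 4.** *These weights define a signed model of the LNP.*

*Proof.* Patterns satisfy all covered clauses, and the empty pattern has weight $1$. We check consistency under the two ways of enlarging a frame.

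Suppose $u$ is added to $V$. A pattern that already contains $u$ is unchanged. Any other pattern is replaced by the $b+1$ patterns in which $u$ is inserted as a singleton block. Let $k_i$ be the total size of the first $i$ blocks. Let $G_i$ be the sum of the polynomials of the $i+1$ ways to insert a singleton into this initial part. We claim that $G_i(m)=(m-k_i)F_i(m)$.

The claim is clear for $i=0$. For $i\ge1$ both sides vanish at $0$, and by induction
$$\begin{aligned}G_i(m+1)-G_i(m)&=F_i(m)+G_{i-1}(m-a_i)\\&=F_i(m)+(m+1-k_i)\bigl(F_i(m+1)-F_i(m)\bigr).\end{aligned}$$
This is also the difference of $(m-k_i)F_i(m)$. Thus $G_b(n)=(n-k)F_b(n)$, and the new weights sum to $w(\pi)$.

Now suppose $j\in V\setminus Q$ is added to $Q$. It is first in some block $i$. Its pointer may go to one of $n-k$ new elements, which increases $a_i$ by one. If $i\ge2$, it may instead go to the last element of block $i-1$, which merges the two blocks. So we need $F_b$ to be the sum of the polynomials of the lengthened and the merged pattern.

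For $i=1$ there is no merged pattern, and $F_b$ does not depend on $a_1$. For $i\ge2$ we have
$$F_{i-1}(m-a_i)=F_{i-1}(m-a_i-1)+F_{i-2}(m-a_i-1-a_{i-1}),$$
and the remaining steps of the recursion are linear. ∎

To find the sign of a weight, define polynomials $E_i(\tau)=\sum_je_{i,j}\tau^j$ by
$$E_0=1,\qquad E_i=E_{i-1}\cdot(1-\tau)^{-a_i}\bmod\tau^i.$$

**Lemma 5.** *We have $F_i(m)=\sum_j(-1)^je_{i,j}\binom m{i-j}$. Moreover $e_{i,0}=1$ and $0\le e_{i,j+1}\le(a_1+\dots+a_i)\,e_{i,j}$.*

*Proof.* Vandermonde's identity gives
$$\binom{m-a}t=\sum_{l\le t}(-1)^l\,\bigl([\tau^l](1-\tau)^{-a}\bigr)\binom m{t-l}.\tag{1}$$
Since $\binom m{t+1}$ has difference $\binom mt$ and vanishes at $0$, the expansion follows by induction.

If a nonnegative sequence satisfies $e_{j+1}\le\theta e_j$, then its partial sums satisfy $e'_{j+1}=e'_j+e_{j+1}\le(\theta+1)e'_j$. So division by $1-\tau$ raises the ratio bound by at most one. Truncation preserves it. ∎

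**Theorem 6.** *For $n\ge16$, the SA rank of the LNP with equalities lies between $\lfloor\sqrt n\rfloor-3$ and $2\lceil\sqrt n\rceil$.*

*Proof.* The upper bound is Lemma 3 with $a=b=\lceil\sqrt n\rceil$.

A conjunction of at most $D=\lfloor\sqrt n\rfloor-1$ literals has a frame with $|V|+|Q|\le2D$. Each pattern of this frame has $k\le2D$, so $(a+1)b\le(k+1)^2/4\le n$. In the alternating sum for $F_b(n)$, each summand is in absolute value at most $ab/(n-b+1)\le1$ times the one before. Hence $F_b(n)\ge0$, and Lemma 2 applies with $t=3$. ∎

The rank $2$ argument in Section 4 of [4] (see also Theorem 7.2 of [2]) takes a symmetric valuation and obtains, for distinct $i,j,k$,
$$v(S_{i,j}P_{i,j})+(n-2)\,v(S_{k,j}P_{i,j})=v(P_{i,j}),$$
where $S_{i,j}=[s(j)=i]$. This much is correct. It then lifts the equation by $S_{k,j}$ and deduces that $v(S_{k,j}P_{i,j})=0$. But the equation is not an axiom. It relies on symmetry between $k$ and the other indices, which the lift destroys. In our valuation,
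$$v(S_{k,j}P_{i,j})=\frac{n-3}{2(n-1)(n-2)}.$$
The polynomial *size* bound for the binary LNP remains true, since it follows from the Resolution refutation in [3].

## 4 The binary Least Number Principle

The same signed model does better in binary, because few pointers can have many of their bits read. Throughout this section $n$ is large, and
$$D=\left\lfloor\tfrac18\sqrt{n\log n}\right\rfloor,\qquad\alpha=\left\lceil\frac{4D}{\log n}\right\rceil,\qquad\zeta=\frac{2D}{n-3D}.$$
Then $3\alpha\zeta\to3/8$ and $D\zeta\sim(\log n)/32$. In particular $3\alpha\zeta\le1/2$ and $(1-\zeta)^{-D}\le\sqrt n$. For $t\le2D$ and $m\ge n-D$ we have
$$\binom m{t-1}\le\zeta\binom mt,\qquad\binom{m-1}t\ge(1-\zeta)\binom mt.\tag{2}$$

**Lemma 7.** *If a pattern has $b\le2D$ and $a\le D$, then $|F_b(n)|\le\sqrt n\binom nb$. If also $a_1+\dots+a_i\le3\alpha$ for $i=\min(\alpha,b)$, then $F_b(n)\ge\binom nb/(3\sqrt n)$.*

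*Proof.* The coefficients of $E_b$ are at most those of $(1-\tau)^{-a}$. So Lemma 5 and (2) give $|F_b(n)|\le(1-\zeta)^{-a}\binom nb$, which proves the first claim.

For the second, put $a'=a_{i+1}+\dots+a_b$ and
$$G=\sum_j(-1)^je_{i,j}\binom{n-a'}{b-j}.$$
Each summand is in absolute value at most $3\alpha\zeta\le1/2$ times the one before. Hence
$$G\ge\frac12\binom{n-a'}b\ge\frac1{2\sqrt n}\binom nb.$$
If $b\le\alpha$, then $G=F_b(n)$ and we are done.

Otherwise, by (1), $G$ is obtained from the expansion of $F_b(n)$ by replacing $E_b$ with $E_i\cdot(1-\tau)^{-a'}$. These two series agree in degrees up to $\alpha$. For $j\le b$, both have their $j$th coefficient between $0$ and $\binom{a+j-1}j\le\binom{3D}j$. Therefore
$$|F_b(n)-G|\le\binom nb\sum_{j>\alpha}\left(\frac{9D\zeta}\alpha\right)^j=n^{-\omega(1)}\binom nb.\qquad∎$$

**Theorem 8.** *The SA rank of the binary LNP lies between $(\frac18-o(1))\sqrt{n\log n}$ and $(2+o(1))\sqrt{n\log n}$.*

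*Proof.* The upper bound is Lemma 3 with $a=\lceil\sqrt{n/\log n}\rceil$ and $b=a\log n$. By Lemma 2, it remains to show that $v(T)\ge0$ for every consistent conjunction $T$ of at most $D$ literals.

Let $(V,Q)$ be the least frame covering $T$. Call a pointer in $Q$ *heavy* if $T$ fixes more than $\frac14\log n$ of its bits, and *light* otherwise. The set $Q_0$ of heavy pointers has size at most $\alpha$. Each light pointer has at least $n^{3/4}$ values allowed by $T$.

Fix a pattern $\pi_0$ of $(V,Q_0)$, with $b$ blocks. We show that its extensions to $(V,Q)$ that satisfy $T$ have nonnegative total weight. In an extension, call a light pointer a *hit* if its value lies in $\pi_0$. The set $Z$ of hits determines their values, and it determines the weight $w_Z$. Let $I_Z$ count the extensions that satisfy $T$ and have hit set $Z$.

We may redirect the hits, one at a time, to allowed elements not yet in use. At least $n^{3/4}-2D$ choices are available each time. For fixed $Z$ the original extension can be recovered, so
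$$I_Z\le I_\emptyset\,(2n^{-3/4})^{|Z|}.$$

A light pointer that is not a hit points outside $V$, and hence to the first element of a block. Each block therefore has at most one such pointer. If $|Z|\le\alpha$, then any $\alpha$ blocks contain at most $3\alpha$ specified pointers in all, and Lemma 7 gives $w_Z\ge0$. It also gives $w_\emptyset\ge w_*/(3\sqrt n)$, where $w_*=\binom nb/(n)_k$ and $k$ is the size of an extension without hits.

Each hit removes one block and one element. So for every $Z$, Lemma 7 and (2) give
$$|w_Z|\le\sqrt n\,(\zeta n)^{|Z|}w_*\le\sqrt n\,(3D)^{|Z|}w_*.$$
There are at most $(3D/z)^z$ sets $Z$ of size $z$. The total weight is therefore at least
$$I_\emptyset w_*\left(\frac1{3\sqrt n}-\sqrt n\sum_{z>\alpha}\left(\frac{18D^2}{\alpha n^{3/4}}\right)^z\right).$$
The base of the power is $n^{-1/4+o(1)}$ and $\alpha\to\infty$, so this is nonnegative. ∎

Since patterns are linear orders, the lower bounds of Theorems 6 and 8 persist when totality axioms are added.

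## 5 The lower bound for general principles

Fix a principle with an infinite model and no finite model. Its Skolemisation is universal and identity-free, so it has a Herbrand model $H$. The elements of $H$ are the ground terms, with one constant added if there are none. By assumption $H$ is infinite.

Let $N:H\to\mathbb N$ satisfy $\sum_pN_p=n$. Imagine replacing each term $p$ by $N_p$ copies, one of them distinguished, and always using the distinguished copy as the witness. When $N_p=0$, we pretend that there is one distinguished copy and that there are $-1$ others.

Formally, a *state* of the frame $(V,Q)$ is a pair $(x,c)$. Here $x:V\to H$ is a labelling, which determines the set
$$K=\{f(x(\bar u)):(f,\bar u)\in Q\}.$$
The map $c:K\to[n]$ is an injection such that $x(c(p))=p$ whenever $c(p)\in V$. The state gives an atom $R(\bar u)$ the truth value of $R(x(\bar u))$ in $H$. It gives the pointer $(f,\bar u)$ the value $c(f(x(\bar u)))$.

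Let $m_p$ count the elements of $V\setminus c(K)$ with label $p$, and put $m=\sum_pm_p$. Define
$$w_N(x,c)=\frac1{(n)_{m+|K|}}\prod_{p\in K}(N_p-1)_{m_p}\prod_{p\notin K}(N_p)_{m_p}.$$

**Lemma 9.** *The weights $w_N$ define a signed model. So do their expectations under any distribution on $N$.*

*Proof.* In a state of nonzero weight, each label lies in $K$ or in the support of $N$. So each label is built from that support by at most $|V|$ function applications. The number of such states and their weights are thus bounded independently of $N$. This justifies all the sums and expectations.

Consider a covered clause whose premises $[f(\bar u)=y]$ hold in a state. Each such $y$ lies in $V$, so $x(y)=f(x(\bar u))$. The conclusion of the clause is then evaluated as a ground instance in $H$, and is true. The empty frame has one state, of weight $1$. It remains to check consistency.

Suppose $u$ is added to $V$. If $u=c(p)$, then its label must be $p$ and the weight is unchanged. Otherwise, labelling it $p$ multiplies the weight by
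$$\frac{N_p-\mathbf 1_K(p)-m_p}{n-|K|-m},$$
and these factors sum to $1$ over $p\in H$.

Suppose $(f,\bar u)$ is added to $Q$, and let $p=f(x(\bar u))$. If $p\in K$ already, nothing changes. Otherwise $c(p)$ is one of the $m_p$ elements labelled $p$, or one of the $n-m-|K|$ elements outside $V\cup c(K)$. The new weights sum to the old one because
$$m_p(N_p-1)_{m_p-1}+(N_p-1)_{m_p}=(N_p)_{m_p}.\qquad∎$$

We choose $N$ in two stages. First we choose a random nonempty set $A\subseteq H$ of size at most $J$. Then we take $N$ uniformly among the functions with support exactly $A$ and sum $n$.

Given $A$ of size $j$, and integers $i_p\ge0$ for $p\in A$ with sum $i$, we have $\sum_N\prod_{p\in A}\binom{N_p-1}{i_p}=\binom{n-1}{j+i-1}$. Hence
$$\mathbb E\Bigl[\prod_{p\in A}(N_p-1)_{i_p}\Bigm|A\Bigr]=\rho_j(i)\prod_pi_p!,\qquad\text{where }\rho_j(i)=\prod_{l=0}^{i-1}\frac{n-j-l}{j+l}.$$

For a state $(x,c)$, put
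$$X=\{p:m_p>0\},\qquad Y=X\setminus A,\qquad m(Y)=\sum_{p\in Y}m_p,\qquad\nu=|X\setminus K|.$$
For $i\ge\nu$, let $\varphi_j(i)=\sum_{l=0}^\nu\binom\nu l\rho_j(i-l)$.

The weight $w_N$ vanishes unless $Y\subseteq K$. In that case each $p\in Y$ contributes $(-1)_{m_p}=(-1)^{m_p}m_p!$. Expanding the factors for $p\in X\setminus K$ by the last identity in the proof of Lemma 9, we find the expected weight
$$w(x,c)=\frac{\prod_pm_p!}{(n)_{m+|K|}}\;\mathbb E\Bigl[(-1)^{m(Y)}\varphi_{|A|}\bigl(m-m(Y)\bigr);\,Y\subseteq K\Bigr].\tag{3}$$
We will consider frames with $|V|,|Q|\le B$, where $J+B<n$. For these, the product formula for $\rho_j$ gives
$$0<\varphi_j(i-1)\le\varphi_j(i)/h\quad(\nu<i\le B,\ j\le J),\qquad\text{where }h=\frac{n-J-B}{J+B}.\tag{4}$$

Negative contributions to (3) arise only when $A$ misses a required witness. So we need a small random set that is likely to contain the witnesses we ask for, even after conditioning on any $B$ of its members.

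### 5.1 One unary function

Suppose $H$ is generated by $k\ge1$ constants and one unary function $f$. Identify $H$ with $\mathbb N$ so that the constants are $0,\dots,k-1$ and $f(p)=p+k$. Put
$$M=4B+4,\qquad L=84kB,\qquad J=2ML.$$
Call the interval $[gL,(g+1)L)$ *cell $g$*.

For a finite set $G=\{0=g_1<g_2<\dots\}$, let $W(G)=\prod_i(g_{i+1}-g_i)^{-2}$. Choose such a set $G$ of size $M$ with probability proportional to $W(G)$. Independently, choose $\xi_g$ uniformly from $\{0,\dots,L-1\}$ for every $g\in\mathbb N$. Let
$$A=\bigcup_{g\in G}\bigl[gL,\,(g+1)L+\xi_g\bigr).$$
Then $ML\le|A|\le J$, and $A$ contains the constants.

**Lemma 10.** *Let $\psi$ be a positive function on $\{ML,\dots,J\}$ with $\psi(j)\le3\psi(j')$ whenever $j'\le j+2L$. For every $U\subseteq\mathbb N$ with $|U|\le B$ and every $q\ge1$,*
$$\mathbb E\bigl[\psi(|A|);\,U\subseteq A,\ q-1\in A,\ q\notin A\bigr]\le\frac{42}L\,\mathbb E\bigl[\psi(|A|);\,U\subseteq A\bigr].$$

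*Proof.* Splitting a gap of $G$ into gaps $d_1$ and $d_2$ multiplies $W$ by $(1/d_1+1/d_2)^2$. Over one gap, these factors sum to at most $4\pi^2/6<7$. The factors for adding a new last element sum to $\pi^2/6$. Thus, for any set $G_0\ni0$ of size $M-1$,
$$\sum_{g'\notin G_0}W(G_0\cup\{g'\})\le7M\,W(G_0).\tag{5}$$
Also, if $g\in G_0$ and $g+1\notin G_0$, then $W(G_0)\le W(G_0\cup\{g+1\})$.

Call the event on the left of the lemma *bad*. It is empty if $q$ lies in cell $0$, so let $q$ lie in cell $g+1$. The bad event implies that $g\in G$, that $g+1\notin G$, and that $\xi_g=q-(g+1)L$. This value of $\xi_g$ has probability $1/L$. Fix all the other $\xi$'s.

For a bad $G$, call $g'\in G$ *spare* if $g'\ne0,g$ and cells $g'$ and $g'+1$ avoid $U$. At least $M-2B-2=M/2$ elements are spare. Replace a spare $g'$ by $g+1$, obtaining $G'$ and its set $A'$. Then $U\subseteq A'$ and $|A'|\le|A|+2L$, so $\psi(|A|)\le3\psi(|A'|)$. Moreover $A'$ does not depend on $\xi_g$, since it contains all of cell $g+1$.

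By (5) and the sentence after it, the sets $G$ that lead to a given $G'$ have total weight at most $7M\,W(G')$. Therefore
$$\frac M2\sum_{G\text{ bad}}W(G)\psi(|A|)\le21M\sum_{G'}W(G')\psi(|A'|),$$
where $G'$ ranges over the sets obtained. Each bad $G$ contributes to the left of the lemma for one value of $\xi_g$. Each $G'$ contributes to the right for all $L$ values. Averaging over the other $\xi$'s finishes the proof. ∎

**Lemma 11.** *If $n\ge5ML$, then $w(x,c)\ge0$ for every state of a frame with $|V|,|Q|\le B$.*

*Proof.* Put $\psi(j)=\varphi_j(m)$. If $ML\le j,j'\le J$ and $j'\le j+2L$, then each factor of $\rho_j(i)$ is at most $(1+2/M)^2$ times the corresponding factor of $\rho_{j'}(i)$. Since $(1+2/M)^{2B}<3$, Lemma 10 applies to $\psi$.

Put $U=X\setminus K$, and suppose that $U\subseteq A$ but $Y\ne\emptyset$. Let $p$ be the least element of $K\setminus A$. It is not a constant, so $p-k$ is a label. Every label lies in $U\cup K$, and hence $p-k\in A$. Thus $q-1\in A$ and $q\notin A$ for some $q\in(p-k,p]$.

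As $p$ ranges over $K$, there are at most $kB$ candidates for $q$. Since $42kB/L=1/2$, Lemma 10 gives
$$\mathbb E[\psi(|A|);\,U\subseteq A,\ Y\ne\emptyset]\le\tfrac12\,\mathbb E[\psi(|A|);\,U\subseteq A].$$
Here $h\ge1$. By (4), the integrand of (3) is at least $-\psi(|A|)$, and it equals $\psi(|A|)$ when $Y=\emptyset$. So (3) is nonnegative. ∎

### 5.2 Arbitrary functions

A term is *within $a$ steps* of $U\subseteq H$ if it can be obtained by at most $a$ applications of Skolem functions, each to members of $U$ or to earlier results. Let $\gamma(J,a)$ be the greatest number of terms within $a$ steps of a set of size $J$.

**Lemma 12.** *Let $n$ be large, let $B\le\log^3n$, and suppose $\gamma(2B,a+1)\le n^{1/3}$. There is a distribution on $A$ with the following property. Take any frame with $|V|,|Q|\le B$, any labelling $x$, and any sets $C_p\subseteq[n]$ for $p\in K$, of which at most $a$ have fewer than $\sqrt n$ elements. Then the states $(x,c)$ with $c(p)\in C_p$ for all $p$ have nonnegative total weight.*

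*Proof.* Put $J=2B$ and $\Gamma=4n^{1/3}$. Note that $h\ge n/(4B)$.

Start from any $J$-subset of $H$. In one move, choose a term uniformly among those within $a+1$ steps of the current set. If the term is new, let it replace a uniformly chosen member. Let $A$ be the set after $t$ moves, where $t\ge0$ has probability $2^{-t-1}$.

Suppose $|U|\le B$ and $q$ is within $a+1$ steps of $U$. One move takes a superset of $U$ to a superset of $U\cup\{q\}$ with probability at least $1/(2n^{1/3})$. Stopping one move later costs a factor of $2$. Hence
$$\Pr[U\subseteq A]\le\Gamma\,\Pr[U\cup\{q\}\subseteq A].\tag{6}$$

Call $p\in K$ *heavy* if $|C_p|<\sqrt n$. It suffices to fix $c$ on the heavy terms and sum over its other values. Let $V_0$ be $V$ without the fixed values, and put $X_0=x(V_0)$.

Each $p\in K$ is a Skolem function applied to labels, and each label lies in $X_0$ or is heavy. Unfolding the heavy ones shows that $p$ is within $a+1$ steps of its proper subterms in $X_0$. Adding terms in order of size and applying (6), we get
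$$\Pr[X_0\setminus Y'\subseteq A]\le\Gamma^{|Y'|}\Pr[X_0\subseteq A]\qquad\text{for all }Y'\subseteq X_0\cap K.\tag{7}$$

For each admissible $c$, let $Z=V_0\cap c(K)$. The set $X\setminus K$, and so the function $\varphi_J$, does not depend on $c$. When $Z=\emptyset$ we have $X=X_0$, and the event $Y=\emptyset$ contributes a fixed amount $w_*\ge0$ to (3). By (4) and (7), any other value of $Y$ contributes at most $(\Gamma/h)^{|Y|}w_*$ in absolute value. With $\eta=(1+\Gamma/h)^B=1+o(1)$, this gives
$$w(x,c)\ge(2-\eta)\,w_*\qquad\text{when }Z=\emptyset.$$

Now let $|Z|=z$. Compared with the case $Z=\emptyset$, the number $m$ falls by $z$, and the prefactor of (3) grows by a factor of at most $n^z$. We apply (4), and then (7) with $Y'=Y\cup x(Z)$, to obtain
$$|w(x,c)|\le\eta\,(n\Gamma/h)^zw_*\le\eta\,(4B\Gamma)^zw_*.$$

Let $I_Z$ count the admissible $c$ with a given $Z$. The terms in $x(Z)$ are not heavy. We may redirect them, one at a time, to unused elements of their sets $C_p$ outside $V$, with at least $\sqrt n-2B$ choices each time. As in Theorem 8, it follows that $I_Z\le I_\emptyset(\sqrt n-2B)^{-z}$. The total weight is therefore at least
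$$I_\emptyset w_*\left(2-\eta\Bigl(1+\frac{4B\Gamma}{\sqrt n-2B}\Bigr)^B\right).$$
The bracket is $1-o(1)$, since $B^2\Gamma=o(\sqrt n)$. ∎

**Theorem 13.** *Let a principle have an infinite model and no finite model.*

1. *If its Skolem functions are constants and one unary function, then its SA rank is $\Omega(\sqrt n)$ in both encodings.*
2. *If its Skolem functions have arity at most one, then its rank is $\Omega(\log n)$ with equalities and $\Omega(\log^2n)$ in binary.*
3. *In every case, its rank is $\Omega(\log n/\log\log n)$ with equalities and $\Omega(\log^2n/\log\log n)$ in binary.*

*Proof.* A conjunction of $D$ literals has a frame with $|V|,|Q|=O(D)$, and clauses have $O(\lambda)$ literals. The first claim follows from Lemmas 2 and 11, since $ML=O(B^2)$.

For the other two, take $B=\lfloor\log^3n\rfloor$. With arities at most one, each reachable term is a short word applied to a starting term or a constant, so $\gamma(2B,a+1)\le B\,2^{O(a)}$. In general each step has $(B+a)^{O(1)}$ choices, so $\gamma(2B,a+1)\le(B+a)^{O(a)}$. Thus Lemma 12 applies with $a=\lfloor\delta\log n\rfloor$ or $a=\lfloor\delta\log n/\log\log n\rfloor$ respectively, for a small constant $\delta>0$.

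Let $T$ have at most $a\lambda/2$ literals, and fix a labelling $x$ of its least frame. Either $x$ falsifies a relational literal of $T$, or $T$ amounts to conditions $c(p)\in C_p$ for $p\in K$. We may assume that no $C_p$ is empty. With equalities, $|K|\le a$. In binary, $|C_p|<\sqrt n$ requires more than $\frac12\log n$ literals, and each literal concerns a single $p$.

In both cases at most $a$ of the sets are small. Summing Lemma 12 over $x$ gives $v(T)\ge0$. By Lemma 2, the rank is at least $(a/2-O(1))\lambda$. ∎

## 6 Principles of logarithmic rank

We now show that the last two parts of Theorem 13 are tight. In this section we write $x<y$ for $P(x,y)$.

A *run* of some terms in one variable assigns $1$ to the variable and an element of $[n]$ to each other distinct subterm. We identify the run with the corresponding conjunction of statements $[f(\bar u)=y]$. The runs are the outcomes of branching on the subterms from the inside out.

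**Lemma 14.** *Let a principle include the clauses saying that $<$ is irreflexive and transitive. Let $t_0,\dots,t_n$ be terms in one variable. Suppose that each pair $t_i,t_{i+1}$ has at most $d$ distinct non-variable subterms, and that $t_i<t_{i+1}$ follows by unit propagation from clause instances mentioning only subterms of this pair. Then the SA rank is at most $d\lambda$.*

*Proof.* Suppose $v$ has rank $d\lambda$. Put
$$\mu_i=\sum_T\sum_{y\in[n]}v(TP_{y,T(t_i)}),$$
where $T$ ranges over the runs of $t_i$ and $T(t_i)$ is the value given to $t_i$. Irreflexivity gives $0\le\mu_i\le n-1$.

By branching, we may compute both $\mu_i$ and $\mu_{i+1}$ over the joint runs $T$ of $t_i$ and $t_{i+1}$. Let $u$ and $u'$ be their values. By Fact 1, $T$ forces $P_{u,u'}$. Lifting transitivity by $T$ then gives $v(TP_{y,u'})\ge v(TP_{y,u})$ for all $y$. For $y=u$, the two sides are $v(T)$ and $0$. So $\mu_{i+1}\ge\mu_i+1$, and $\mu_n\ge n$, a contradiction. ∎

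Both of our examples say that $<$ is a strict partial order. Free variables below are universally quantified. The *Doubling Principle* adds, for $i=0,1$,
$$\begin{gathered}\forall x\exists y\,R_i(x,y),\qquad R_0(x,y)\wedge R_1(x',y')\to y<y',\\ R_i(x,y)\wedge R_i(x',y')\wedge x<x'\to y<y'.\end{gathered}$$
It has two unary Skolem functions $f_0,f_1$. The interval $(0,1)$ is a model, with $R_i$ the graph of $x\mapsto(x+i)/2$.

The *Pairing Principle* instead adds
$$\begin{gathered}\forall x,y\,\exists z\,R(x,y,z),\qquad R(x,y,z)\to x<z,\\ R(x,y,z)\wedge R(x',y',z')\wedge x<x'\to z<z',\\ R(x,y,z)\wedge R(x,y',z')\wedge y<y'\to z<z'.\end{gathered}$$
It has one binary Skolem function $f$. For a model on $\mathbb Q$, embed the countable lexicographic order $([j,j+1)\cap\mathbb Q)\times\mathbb Q$ into $(j+1,j+2)\cap\mathbb Q$ for each integer $j$, and let $R$ be the graph of the resulting map.

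**Theorem 15.** *Neither principle has a finite model. The Doubling Principle has SA rank $\Theta(\log n)$ with equalities and $\Theta(\log^2n)$ in binary. The Pairing Principle has rank $\Theta(\log n/\log\log n)$ with equalities and $\Theta(\log^2n/\log\log n)$ in binary.*

*Proof.* For Doubling, list the $2^k$ terms $f_{i_1}(\cdots f_{i_k}(x)\cdots)$ lexicographically. Given two of them, the second axiom orders their subterms at the outermost position where they differ. The third axiom carries the inequality outwards. Lemma 14 applies with $k=\lceil\log(n+1)\rceil$ and $d=2k$.

For Pairing, put $c_1=x$ and $c_{i+1}=f(c_i,c_i)$, so that $c_1<\dots<c_k$. List lexicographically the $k^k$ terms
$$f(c_{i_1},f(c_{i_2},\dots f(c_{i_k},x)\dots)),\qquad i_1,\dots,i_k\in[k].$$
The third axiom orders two of them at the outermost position where they differ, and the fourth carries the inequality outwards. Any two have at most $3k$ non-variable subterms between them. Lemma 14 applies with $d=3k$ once $k^k>n$, which holds for some $k=O(\log n/\log\log n)$.

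These chains are arbitrarily long, so there are no finite models. The lower bounds now follow from Theorem 13. ∎

By [5], both principles need rank $n^{\Omega(1)}$ in the ordinary unary encoding. So unique witnesses can lower the rank exponentially, although they do not do so for the LNP.

**Corollary 16.** *Let a principle have no finite model. If it has no infinite model either, then its SA rank is $O(\lambda)$. Otherwise its rank is $\Omega(\lambda\log n/\log\log n)$. In both encodings the latter bound is best possible.*

*Proof.* If there is no model, Herbrand's theorem gives a finite unsatisfiable set of clause instances over terms in one variable. Branch on a run of these terms, and then on the atoms of these instances. Each outcome has $O(\lambda)$ literals and has value $0$ by Fact 1, yet the values sum to $1$. The rest is Theorems 13 and 15. ∎

## 7 Conclusion

Unique witnesses narrow the rank gap for identity-free principles but do not close it. The restriction on identity is necessary. Using identity, one can say that $g(f(x))=x$ and $f(x)\ne c$ for all $x$, which has only infinite models. With equalities, a valuation of sufficiently large constant rank would satisfy
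$$v([f(x)=y])\le v\bigl([g(y)=x]\wedge\neg[c=y]\bigr),$$
and summing over $x$ and $y$ gives $n\le n-1$.

One entry of Table 1 is not tight. For one unary Skolem function in the binary encoding, our general lower bound is $\Omega(\sqrt n)$, while the LNP has rank $\Theta(\sqrt{n\log n})$. We do not know whether some other principle of this kind saves the factor $\sqrt{\log n}$.
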